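\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lrt}{L_{\mathrm{rt}}}

\begin{document}

\title{Smart Meter Privacy with a Shared Battery via the Many-Colour Trapdoor Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The worst-case information leakage rate is studied for $q$ separately metered users who borrow energy from one battery of capacity $\beta$, each repaying their own debt. When one unit of energy is consumed per time step, the system is the $q$-colour permuting jammer channel of Ahlswede and Kaspi. Its leakage rate is shown to be $(1+o(1))\log\frac{q+\beta}{1+\beta}$ as $q\to\infty$, uniformly in $\beta$. A deterministic real-time policy attains this value, and randomized policies that know the future do no better to first order. The same expression gives the average-error capacity without feedback against a causal jammer. The zero-error capacity is within absolute constant factors of it for all $q\geq2$ and $\beta\geq0$, and is smaller by a fixed factor when $q$ and $\beta/q$ are large. For users with given peak and average consumption, and policies that may look ahead, the exact leakage per user is obtained in the limit of many users with fixed storage per user.
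\end{abstract}

\section{Introduction}

Smart meters let a utility provider (UP) follow demand closely. The same readings show which appliances a household runs and when \cite{hart}. A rechargeable battery limits this exposure by separating the energy that is metered from the energy that is used.

The mutual information between the two sequences is a standard measure of the remaining exposure \cite{vk}. Its minimum over causal policies is known for independent and identically distributed (i.i.d.) consumption \cite{lkm}. Arrieta and Esnaola \cite{ae} removed the statistical assumptions by viewing the battery as a trapdoor channel. For one user with peak consumption $\alpha$ and battery capacity $\beta$, they bounded the worst-case leakage with and without an average energy constraint. Their bounds meet when $\alpha$ divides $\beta+1$. Energy prices are added in \cite{aee}, and related games for a single flow of packets are studied in \cite{gh}.

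The method of \cite{ae} comes from the solution of the two-colour permuting jammer channel by Ahlswede and Kaspi \cite{ak}. For $q$ colours and a box of $\beta$ balls, their repetition code has rate $(\log q)/(\beta+1)$, and they proved it optimal for $q=2$. See also \cite{piret}. Ahlswede, Ye and Zhang \cite{ayz} asked for the smallest number of output sequences to which such a box can reduce its inputs, and found the rate for two colours. To our knowledge, the joint dependence on $q$ and $\beta$ has not been determined for either problem. When balls are drawn uniformly at random instead, Chen and Sakai \cite{cs} recently showed that the capacity has order $(q/\beta)^{2/3}$ for large $\beta$ and $q\leq\beta+1$.

Many colours appear as soon as several users share a battery: each unit of energy is coloured by the user who must pay for it. We solve the resulting problem to first order as $q\to\infty$, for all box sizes at once. The answer is
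\begin{equation}\label{eq:Lambda}
\Lambda=\log\Big(1+\frac{q-1}{\beta+1}\Big).
\end{equation}
Up to a factor $1+o(1)$, it equals the worst-case leakage rate, the real-time output rate in the problem of \cite{ayz}, and the average-error capacity against a causal jammer (Theorem~\ref{th:main}). It also gives the order of the zero-error capacity for every $q\geq2$ and $\beta\geq0$, but not its leading constant (Theorem~\ref{th:zero}). Hence zero-error codes, which prove tightness in \cite{ae}, cannot do so here.

We then impose the peak and average constraints of \cite{ae} on each user. Allowing look-ahead, as \cite{ae} does, we find the exact leakage per user as $q\to\infty$ with $\beta=\lfloor bq\rfloor$, for every peak $\alpha$ and every real $b>0$ (Theorems~\ref{th:avgup} and~\ref{th:avglow}).

Logarithms are natural. For a vector $a$, $|a|$ is its $\ell_1$ norm and $k(a)$ is its number of nonzero entries. Vector inequalities hold entrywise. Bold letters denote sequences of vectors, and $0^0=1$.

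\section{Shared Battery System Model}

There are $q$ users and one initially full battery of integer capacity $\beta\geq0$. At time $t=1,\dots,n$ the users consume $x_t\in\mathbb{N}_0^q$ and request $y_t\in\mathbb{N}_0^q$ from the UP, which reads all $q$ meters. The debts of the users to the battery are
\begin{equation}
d_t=\sum_{j=1}^{t}(x_j-y_j).
\end{equation}

\begin{definition}
A request sequence $\yv$ is \emph{stable} for $\xv$ if $d_t\geq0$ and $|d_t|\leq\beta$ for all $t\leq n$.
\end{definition}

The first condition says that no user buys energy for another and that none is wasted. The second excludes outages. For $q=1$ this is the model of \cite{ae} with a full initial battery and no cap on requests.

\begin{definition}
A \emph{stable policy} is a conditional law $P_{Y^n|X^n}$ supported on stable pairs. It is a \emph{real-time policy} if each $y_t$ is a deterministic function of $x_1,\dots,x_t$.
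\end{definition}

\begin{definition}
For families $\mathcal{P}_n$ of consumption laws, the \emph{worst-case information leakage rate} is
\begin{equation}\label{eq:leak}
\limsup_{n\to\infty}\ \inf_{P_{Y^n|X^n}}\ \sup_{P_{X^n}\in\mathcal{P}_n}\frac1n I(X^n;Y^n),
\end{equation}
where the infimum is over stable policies.
\end{definition}

\subsection{Equivalence with the many-colour trapdoor channel}

Let $q\geq2$ and let every $x_t$ be a unit vector, which we regard as a ball of one of $q$ colours. The trapdoor channel \cite{ak} is a box that starts with $\beta$ balls of known composition $s_0$. At time $t$ the ball $x_t$ is inserted and a jammer removes a ball $z_t$. Thus $\zv$ is \emph{admissible} for $\xv$ if $s_t=s_0+\sum_{j\leq t}(x_j-z_j)\geq0$ for all $t$.

\begin{lemma}\label{lem:equiv}
There are non-anticipating maps $\yv\mapsto\zv$ and $\zv\mapsto\yv$, not depending on $\xv$, that turn stable requests into admissible outputs and conversely.
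\end{lemma}

\begin{IEEEproof}
Given $\yv$, output the $\beta$ initial balls and then the requested units, ordered by time and then by colour. This is possible because at least $t-\beta$ units have been requested by time $t$, and all of them have been inserted.

Given $\zv$, set $\sum_{j\leq t}y_j=(\sum_{j\leq t}z_j-s_0)^+$. Then $y_t\geq0$ and $d_t=\min(\sum_{j\leq t}x_j,s_t)$. Hence $0\leq d_t\leq s_t$, and $|s_t|=\beta$.
\end{IEEEproof}

We study four rates of this system.
\begin{itemize}
\item $L$ is the leakage rate (\ref{eq:leak}) for the family of all laws on sequences of unit vectors.
\item $\Lrt$ is the same rate with only real-time policies allowed. For these policies the supremum of $I(X^n;Y^n)$ is the logarithm of the number of possible outputs.
\item $C$ is the capacity for deterministic codes and vanishing average error, with no feedback or shared randomness. The jammer knows the code and may randomize, but it sees only $x_1,\dots,x_t$ when choosing $z_t$.
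\item $C_0$ is the zero-error capacity. It is the upper limit of $n^{-1}\log$ of the largest number of inputs no two of which share an admissible output, or equivalently a stable request sequence.
\end{itemize}

A uniformly distributed zero-error codeword is determined by the request, so $C_0\leq L$. By Lemma~\ref{lem:equiv} a real-time policy defines a causal jammer with no more outputs than the policy has. The probability of correct decoding is at most the number of outputs divided by the number of messages. Therefore
\begin{equation}\label{eq:order}
C_0\leq L\leq\Lrt,\qquad C\leq\Lrt .
\end{equation}

\section{Privacy With One Energy Unit Per Time Step}

Write $r=q-1$ and $B=\beta+1$, so that $\Lambda=\log(1+r/B)$. We repeatedly use the fact that
\begin{equation}\label{eq:mono}
a\mapsto a\log(1+r/a)\ \text{ is increasing on }(0,\infty).
\end{equation}
In particular, $B\Lambda\geq\log q$.

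Let $M(j)=\binom{r+j}{r}$ be the number of $a\in\mathbb{N}_0^q$ with $|a|=j$. Then $M(j)/M(j-1)=1+r/j$. For integers $\rho,\sigma\geq0$,
\begin{equation}\label{eq:vand}
\sum_{k}\frac{\binom rk\binom\sigma k}{\binom{\rho+k}{k}}=\frac{M(\rho+\sigma)}{M(\rho)}.
\end{equation}
This is Vandermonde's identity, because $\binom rk/\binom{\rho+k}k=\binom{r+\rho}{r-k}/M(\rho)$.

\subsection{Upper bound on the information leakage rate}

The policy repays $\tau$ units every $\tau$ steps, choosing the repayment from a fixed list. The list must contain a valid repayment for every debt vector. The next lemma gives a fractional list that favours repayments involving few users.

\begin{lemma}\label{lem:cover}
Let $\rho\geq0$ and $\tau\geq1$ be integers. For $y\in\mathbb{N}_0^q$ with $|y|=\tau$, put
\[
\omega(y)=\binom{\rho+k(y)-1}{k(y)-1}^{-1}.
\]
Then $\sum_{y\leq D}\omega(y)\geq1$ for every $D\in\mathbb{N}_0^q$ with $|D|=\rho+\tau$. Moreover,
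\begin{equation}\label{eq:total}
\sum_y\omega(y)\leq q\Big(1+\frac r{\rho+1}\Big)^{\tau-1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $V_i\in\{0,\dots,D_i\}$ be independent, with $\Prob[V_i>j]=\theta_i^{j+1}$ for $0\leq j<D_i$. Thus $\Prob[V_i=j]$ equals $\theta_i^j(1-\theta_i)$ for $j<D_i$ and $\theta_i^j$ for $j=D_i$. The polynomial $f=\Prob[|V|>\rho]$ equals $0$ when all $\theta_i=0$ and equals $1$ when all $\theta_i=1$.

We differentiate as in the Margulis--Russo formula. Condition on the coordinates other than $i$, and let their sum be $\rho-j$. The conditional probability of $|V|>\rho$ has derivative $(j+1)\theta_i^j$ in $\theta_i$ if $0\leq j<D_i$, and derivative $0$ otherwise. Insert $j$ as the $i$th coordinate and call the resulting vector $D-y$. Summing over $i$ on the diagonal $\theta_1=\dots=\theta_q=\theta$ gives
\[
\frac{df}{d\theta}=\sum_{\substack{y\leq D\\|y|=\tau}}\theta^\rho(1-\theta)^{k(y)-1}\sum_{i:y_i>0}(D_i-y_i+1).
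\]
The inner sum is at most $\rho+k(y)$, and
\[
(\rho+k)\int_0^1\theta^\rho(1-\theta)^{k-1}d\theta=\binom{\rho+k-1}{k-1}^{-1}.
\]
Integrating over $[0,1]$ proves the first claim.

The number of $y$ with $|y|=\tau$ and $k(y)=j+1$ is $\binom q{j+1}\binom{\tau-1}j\leq q\binom rj\binom{\tau-1}j$. By (\ref{eq:vand}) the total weight is at most $qM(\rho+\tau-1)/M(\rho)$, which gives (\ref{eq:total}).
\end{IEEEproof}

To obtain an actual list we use the $\varepsilon$-net theorem of Haussler and Welzl \cite{hw}, in the form of \cite[Theorem 10.2.4]{mat}. There is an absolute constant $K\geq1$ with the following property. Suppose a family of subsets of a finite probability space has VC dimension at most $q$, where $q\geq2$. If each member has probability at least $1/W$, where $W\geq2$, then some set of at most $KqW\log W$ points meets every member.

\begin{theorem}\label{th:up}
Let $1\leq\tau\leq B$ be an integer and let $W=q\big(1+r/(B+1-\tau)\big)^{\tau-1}$. Then
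\begin{equation}
\Lrt\leq\frac1\tau\log(KqW\log W).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $\rho=B-\tau$ and normalize $\omega$ to a probability law. By Lemma~\ref{lem:cover}, each set $\{y:y\leq D\}$ with $|D|=B$ has probability at least $1/W$.

These sets have VC dimension at most $q$. Indeed, among $q+1$ points choose a maximizer of each coordinate. Some point is not chosen, and it lies in every set of the family that contains the chosen ones. Hence a list $\mathcal{F}$ of at most $KqW\log W$ vectors of size $\tau$ meets all the sets.

The policy requests nothing until the debt vector $D$, including the current consumption, has $|D|=B$. It then requests the first $y\in\mathcal{F}$ with $y\leq D$, and repeats. This policy is stable and real-time. Requests occur only at the fixed times $B,B+\tau,B+2\tau,\dots$, so there are at most $(KqW\log W)^{n/\tau}$ outputs.
\end{IEEEproof}

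\subsection{Tightness of the upper bound}

We now construct a consumption process under which every request sequence is unlikely to be stable. It gives extra weight to zero consumption, as does the optimal input of the additive exponential noise channel \cite{verdu}.

\begin{theorem}\label{th:low}
For every integer $\tau\geq1$, both $L$ and $C$ are at least
\begin{equation}
R_\tau=\log\Big(1+\frac r{\beta+2\tau}\Big)-\frac1\tau\log\Big(1+\frac\beta\tau\Big).
\end{equation}
The bound on $L$ holds even if the policy is designed for the consumption law.
\end{theorem}

\begin{IEEEproof}
\emph{The process.} Fix $p\in(0,1)$, put $\theta=1-p$, and let $n=m\tau$. Independently for each block of $\tau$ steps, draw $a\in\mathbb{N}_0^r$ with $|a|\leq\tau$ with probability $p^{k(a)}/Z(p)$, where
\[
Z(p)=\sum_k\binom rk\binom\tau kp^k .
\]
The block consists of $a_i$ balls of each colour $i\leq r$ and $\tau-|a|$ balls of colour $q$, sorted by colour.

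Fix a request sequence $\yv$ and a colour $i\leq r$. Let $c_j$ and $h_j$ be the cumulative consumption and request of this colour after block $j$, with $c_0=0$. We claim that
\begin{equation}\label{eq:onecolour}
\sum_{\substack{c_1\leq\dots\leq c_m\\c_j\geq h_j}}\ \prod_{j=1}^mp^{\mathbf{1}\{c_j>c_{j-1}\}}\theta^{c_j-h_j}\leq\frac1p .
\end{equation}
Drop the factor $p^{\mathbf{1}\{c_1>0\}}$. Then sum over $c_1,\dots,c_{m-1}$ in this order, using the geometric series identity
\[
\sum_{c_j=h_j}^{c_{j+1}}p^{\mathbf{1}\{c_{j+1}>c_j\}}\theta^{c_j-h_j}=1 .
\]
The last sum is $\sum_{c_m\geq h_m}\theta^{c_m-h_m}=1/p$, which proves (\ref{eq:onecolour}).

If $\yv$ is stable, the debts $c_j-h_j$ are nonnegative. Their sum $\Sigma$ over all blocks and all $r$ colours is at most $m\beta$, so $1\leq\theta^{\Sigma-m\beta}$. Insert this factor, drop the constraints $|a|\leq\tau$, and apply (\ref{eq:onecolour}) to each colour. This gives
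\[
\Prob[\yv\text{ is stable for }X^n]\leq p^{-r}\big(Z(p)(1-p)^\beta\big)^{-m}.
\]

To choose $p$, average $Z(p)(1-p)^\beta$ against the density $\tau(1-p)^{\tau-1}$ on $(0,1)$. By the beta integral and (\ref{eq:vand}), the average is
\[
\frac\tau{\beta+\tau}\sum_k\frac{\binom rk\binom\tau k}{\binom{\beta+\tau+k}k}
=\frac\tau{\beta+\tau}\frac{M(\beta+2\tau)}{M(\beta+\tau)}\geq e^{\tau R_\tau}.
\]
Hence some $p\in(0,1)$, independent of $n$, satisfies
\begin{equation}\label{eq:tube}
\Prob[\yv\text{ is stable for }X^n]\leq p^{-r}e^{-nR_\tau}\quad\text{for all }\yv.
\end{equation}

\emph{Leakage.} Under any stable policy, the law of $X^n$ given $Y^n=\yv$ is supported on the event in (\ref{eq:tube}). Its relative entropy with respect to $P_{X^n}$ is therefore at least $nR_\tau+r\log p$. Averaging over $\yv$ gives $L\geq R_\tau$.

\emph{Capacity.} We combine list decoding with a hash, a technique used in \cite{langberg}. Let $0<R<R_\tau$ and fix an integer $J$ with $J(R_\tau-R)>\log q$. Draw $\lfloor e^{nR}\rfloor$ independent codewords from the process above. By Lemma~\ref{lem:equiv} and (\ref{eq:tube}), the probability that some output is admissible for $J$ of them is at most
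\[
q^n\big(p^{-r}e^{-n(R_\tau-R)}\big)^J\to0 .
\]
Fix a code for which no such output exists.

Take a prime $N\in[n^2,2n^2]$. For large $n$ we can index the codewords by distinct polynomials $f$ of degree less than $n$ over $\mathbb{F}_N$. A message is a pair $(f,\xi)$ with $\xi\in\mathbb{F}_N$. The sender transmits the codeword of $f$, followed by the $q$-ary digits of $(\xi,f(\xi))$, each repeated $2\beta+1$ times. This suffix has length $O(\log n)$. Majority voting recovers it without error, whatever the box contains.

The first $n$ outputs leave fewer than $J$ candidates for $f$. Since the jammer is causal, $\xi$ is independent of $f$ and of this list. A wrong candidate agrees with $f$ at $\xi$ with probability at most $n/N\leq1/n$. The average error is thus at most $J/n$. Padding gives codes of every large length, so $C\geq R$.
\end{IEEEproof}

\begin{theorem}\label{th:main}
As $q\to\infty$, each of the ratios $L/\Lambda$, $\Lrt/\Lambda$ and $C/\Lambda$ tends to $1$, uniformly over all $\beta\geq0$.
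\end{theorem}

\begin{IEEEproof}
Fix $\varepsilon\in(0,1/2]$ and take $\tau=\lceil\varepsilon B\rceil$. Then $B+1-\tau\geq(1-\varepsilon)B$, so (\ref{eq:mono}) gives $\log W\leq\log q+\tau\Lambda/(1-\varepsilon)$. Also $\log\log W\leq\varepsilon\log W+\log(1/\varepsilon)$. Theorem~\ref{th:up} yields
\begin{equation}\label{eq:upeps}
\Lrt\leq\frac{1+\varepsilon}{1-\varepsilon}\Lambda+\frac{3\log q+\log(K/\varepsilon)}{\varepsilon B}.
\end{equation}
Since $B\leq\beta+2\tau\leq(1+2\varepsilon)B+1$, Theorem~\ref{th:low} and (\ref{eq:mono}) yield
\begin{equation}\label{eq:loweps}
\min(L,C)\geq\frac\Lambda{1+2\varepsilon+1/B}-\frac{\log(1+1/\varepsilon)}{\varepsilon B}.
\end{equation}

Suppose $B\geq\log q$. Then $B\Lambda\geq(\log q)\log(1+r/\log q)$ by (\ref{eq:mono}). Hence the last terms of (\ref{eq:upeps}) and (\ref{eq:loweps}) are $o(\Lambda)$ uniformly in $B$, and $1/B\to0$. Let $q\to\infty$, then $\varepsilon\to0$, and use (\ref{eq:order}).

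Suppose $B<\log q$. The policy $\yv=\xv$ gives $\Lrt\leq\log q$, while $R_1\geq\log q-2\log(B+1)$. Thus $L$, $\Lrt$, $C$ and $\Lambda$ all equal $\log q-O(\log\log q)$.
\end{IEEEproof}

For two colours and a large box, the best deterministic real-time rate is about twice the best rate with look-ahead \cite{ayz}. By Theorem~\ref{th:main}, this advantage of forecasting disappears with many colours.

If $q\to\infty$ and $\beta/q\to b\in(0,\infty)$, the three rates tend to $\log(1+1/b)$. This is also the information per packet carried by an exponential server queue with mean occupancy $b$ \cite{av}.

\subsection{The zero-error capacity}

\begin{theorem}\label{th:zero}
There is an absolute constant $K_1$ such that, for all $q\geq2$ and $\beta\geq0$, each of $C_0$, $C$, $L$ and $\Lrt$ lies in $[\Lambda/41,K_1\Lambda]$. Moreover, if $q\to\infty$ and $\beta/q\to\infty$, then
\begin{equation}\label{eq:gap}
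\limsup C_0/\Lambda\leq\tfrac32\log3-\log2<0.955 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $c_t,c'_t\in\mathbb{N}_0^q$ be the cumulative sums of two inputs. The inputs share a stable request sequence if and only if
\begin{equation}\label{eq:conf}
|c_t-c'_t|\leq2\beta\quad\text{for all }t.
\end{equation}
Necessity follows from $c_t-c_t'=d_t-d_t'$. For sufficiency, take the cumulative request $\min(c_t,c_t')$. Since $|c_t|=|c_t'|$, both total debts equal $|c_t-c_t'|/2$.

\emph{Order of growth.} The upper bound follows from (\ref{eq:order}) and (\ref{eq:upeps}), with $\varepsilon=1/2$ and $B\Lambda\geq\log q$.

For the lower bound we use Gilbert's greedy argument on compositions, which \cite{cs} also uses for random draws. Let $\tau=41B$. A composition of size $\tau$ is determined by its first $r$ entries. So at most $2^{\min(r,2\beta)}M(2\beta)$ compositions lie within distance $2\beta$ of a given one. By (\ref{eq:mono}),
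\[
\log\frac{M(\tau)}{M(2\beta)}\geq B\Lambda\sum_{j=2\beta+1}^\tau\frac1j\geq B\Lambda\log\frac{41}2\geq3B\Lambda .
\]
Also $B\Lambda\geq\min(r,B)\log2$, so $\min(r,2\beta)\log2\leq2B\Lambda$. Greedy selection therefore gives at least $e^{B\Lambda}$ compositions at pairwise distance greater than $2\beta$.

Fix one word for each composition and concatenate these words freely. Two distinct concatenations violate (\ref{eq:conf}) at the end of the first block where they differ. This gives zero-error codes of rate at least $\Lambda/41$.

\emph{The gap.} Fix $\varepsilon\in(0,1)$. Let $X^n$ be uniform on a zero-error code, padded so that $\beta$ divides $n$. Put $\Delta=2(1-\varepsilon)\beta/q$, and let the dither $U$ be uniform on $[0,1)^q$ and independent of $X^n$. Let $Q_j$ be $c_{j\beta}/\Delta+U$ rounded entrywise to the nearest integer, and put $e_j=c_{j\beta}+\Delta(U-Q_j)$.

Give block $j$ a label consisting of $Q_j-Q_{j-1}$ and a flag indicating whether $|e_j|>\beta/2$. If the flag is set, append one sign bit for each entry of $e_j$.

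Given $U$, two inputs with the same labels have the same $Q_j$. They satisfy $|c_{j\beta}-c'_{j\beta}|=|e_j-e'_j|\leq\beta$ for every $j$. Without the flag this is the triangle inequality. With the flag the signs agree, so the distance is at most $q\Delta/2$. Every time lies within $\beta/2$ steps of a multiple of $\beta$, and each step changes the distance by at most $2$. Thus (\ref{eq:conf}) holds, and so $U$ and the labels determine the codeword.

Let $g(a)=(1+a)\log(1+a)-a\log a$. This concave function is the largest entropy of a variable in $\mathbb{N}_0$ with mean $a$. The entries of $Q_j-Q_{j-1}$ lie in $\mathbb{N}_0$, and their means sum to $\beta/\Delta=q/(2-2\varepsilon)$. Given $X^n$, the absolute values of the entries of $e_j$ are independent and uniform on $[0,\Delta/2]$. By Hoeffding's inequality, the flag has probability at most $e^{-\varepsilon^2q/2}$. Adding the entropies of the labels gives
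\[
\beta C_0\leq q\,g\Big(\frac1{2-2\varepsilon}\Big)+\big(1+qe^{-\varepsilon^2q/2}\big)\log2 .
\]
In the stated limit $\beta\Lambda/q\to1$. Letting $\varepsilon\to0$ gives the bound $g(1/2)$, which is (\ref{eq:gap}).
\end{IEEEproof}

For $\beta\geq q$, the zero-error capacity thus has order $q/\beta$. It exceeds the repetition rate of \cite{ak} by a factor of order $q/\log q$.

\section{Privacy With Peak And Average Energy Constraints}

Now let each user consume an amount in $\{0,\dots,\alpha\}$ at each step, where $\alpha\geq1$ is an integer. Fix $\mu\in(0,\alpha)$ and $b>0$, and let $\beta=\lfloor bq\rfloor$. Let $\bar L_q$ be $1/q$ times the rate (\ref{eq:leak}) for the family of all such laws with
\begin{equation}\label{eq:mean}
\E\sum_{t=1}^n|X_t|=nq\mu .
\end{equation}
Arbitrary dependence across time and across users is allowed.

For $u>0$, put $A=\sum_{j=0}^\alpha u^j$ and $A'=A-1-u^\alpha$. For $\theta\in[0,1]$, let $\lambda(\theta,u)$ be the larger root of
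\begin{equation}\label{eq:quad}
\lambda^2-(A-\theta A')\lambda+\theta u^\alpha=0 .
\end{equation}
Define
\begin{equation}
G(u)=\max_{0\leq\theta\leq1}\lambda(\theta,u)\theta^b,\qquad
\Phi=\inf_{u>0}\log\frac{G(u)}{u^{\mu}} .
\end{equation}
We show that $\bar L_q\to\Phi$. Both bounds rest on the next two lemmas.

For single-user words $x,y\in\{0,\dots,\alpha\}^m$, let $d_t=\sum_{j\leq t}(x_j-y_j)$. Write $y\sqsubseteq x$ if all $d_t\geq0$ and $d_m=0$. Given $\theta_1,\dots,\theta_{m-1}\in[0,1]$, put $\theta^d=\prod_{t<m}\theta_t^{d_t}$ and
\begin{align*}
v(y)&=\prod_{t<m:\ y_t>0,\ y_{t+1}<\alpha}(1-\theta_t),\\
w(x)&=\prod_{t<m:\ x_t<\alpha,\ x_{t+1}>0}(1-\theta_t).
\end{align*}

The following identities are a probabilistic form of M\"obius inversion on a distributive lattice \cite{rota}. Similar random envelopes appear in boundary estimation for Poisson processes \cite{rs}.

\begin{lemma}\label{lem:mark}
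For every $x$ and every $y$, respectively,
\begin{equation}\label{eq:two}
\sum_{y:\,y\sqsubseteq x}v(y)\theta^d=1,\qquad\sum_{x:\,y\sqsubseteq x}w(x)\theta^d=1 .
\end{equation}
Consequently $Z_m:=\sum_yv(y)u^{|y|}=\sum_xw(x)u^{|x|}$.
\end{lemma}

\begin{IEEEproof}
Consider the integer cells $(t,e)$ with $1\leq t\leq m$ and $1\leq e\leq\alpha t$. Order them by setting $(t',e')\preceq(t,e)$ if $e'\leq e-\alpha(t-t')^+$. The down-sets of this partial order are exactly the sets
\[
\mathcal{I}(x)=\{(t,e):e\leq x_1+\dots+x_t\}
\]
with $x\in\{0,\dots,\alpha\}^m$. A cell of a down-set is maximal if and only if deleting it leaves a down-set. For $t<m$, column $t$ of $\mathcal{I}(y)$ therefore has one maximal cell if $y_t>0$ and $y_{t+1}<\alpha$, and none otherwise.

Put $\theta_m=0$, and mark each cell $(t,e)$ independently with probability $1-\theta_t$. The marked cells of $\mathcal{I}(x)$ generate a down-set inside $\mathcal{I}(x)$. It equals $\mathcal{I}(y)\subseteq\mathcal{I}(x)$ exactly when all maximal cells of $\mathcal{I}(y)$ are marked and no cell of $\mathcal{I}(x)\setminus\mathcal{I}(y)$ is marked. This has probability $v(y)\theta^d$ if $y\sqsubseteq x$, and $0$ otherwise. The first identity follows.

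The second follows from the first by replacing each letter $j$ with $\alpha-j$. Finally, sum $w(x)v(y)\theta^du^{|x|}$ over the pairs $y\sqsubseteq x$ in both orders.
\end{IEEEproof}

The capacity constraint applies at every instant, so the parameters $\theta_t$ must be allowed to vary with time. Part (b) below shows that this variation costs only a bounded factor.

\begin{lemma}\label{lem:Z}
\begin{itemize}
\item[(a)] If all $\theta_t=\theta$, then $Z_m\geq\lambda(\theta,u)^m$.
\item[(b)] For arbitrary $\theta_t$, $Z_m\prod_{t<m}\theta_t^b\leq A^{1+b}G(u)^m$.
\item[(c)] $e^\Phi=\sup_{\theta\in[0,1]}\inf_{u>0}\lambda(\theta,u)\theta^bu^{-\mu}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Put $h(\ell)=A'+u^\alpha/\ell$ and $\lambda_0=\max(1,u^\alpha)$. The left side of (\ref{eq:quad}) equals
\[
(1-\theta)\lambda(\lambda-A)+\theta(\lambda-1)(\lambda-u^\alpha).
\]
Its signs at $\lambda_0$ and $A$ show that the larger root is the only root in $[\lambda_0,A]$. Each $\ell$ in this interval is a root for exactly one $\theta\in[0,1]$, namely $\vartheta(\ell)=(A-\ell)/h(\ell)$. So $\vartheta:[\lambda_0,A]\to[0,1]$ is a continuous bijection with inverse $\lambda(\cdot,u)$.

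Let $Z_t^+$ be the part of $Z_t=\sum_y v(y)u^{|y|}$ coming from words whose last letter is positive, with $Z_0=1$ and $Z_0^+=0$. Appending one letter gives
\begin{align*}
Z_{t+1}&=AZ_t-\theta_t(1+A')Z_t^+,\\
Z^+_{t+1}&=(A-1)Z_t-\theta_tA'Z_t^+ ,
\end{align*}
where the value of $\theta_0$ is irrelevant. Hence $(1+A')Z^+_{t+1}=A'Z_{t+1}+u^\alpha Z_t$. The ratios $\ell_t=Z_{t+1}/Z_t$ therefore satisfy
\begin{equation}\label{eq:rec}
\ell_0=A,\qquad\ell_t=A-\theta_th(\ell_{t-1}).
\end{equation}
Since $h$ decreases and $A-h(\lambda_0)=\lambda_0$, all $\ell_t$ lie in $[\lambda_0,A]$.

For constant $\theta$, (\ref{eq:rec}) iterates an increasing map starting from $A$. So $\ell_t$ decreases to its largest fixed point $\lambda(\theta,u)$. This proves (a), and also shows that $Z_m^{1/m}\to\lambda(\theta,u)$.

In general, (\ref{eq:rec}) gives $\theta_t=\vartheta(\ell_t)h(\ell_t)/h(\ell_{t-1})$. The product telescopes:
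\[
Z_m\prod_{t<m}\theta_t^b=A\Big(\frac{h(\ell_{m-1})}{h(A)}\Big)^b\prod_{t=1}^{m-1}\ell_t\vartheta(\ell_t)^b .
\]
Each factor of the last product is at most $G(u)$, and $G(u)\geq\lambda_0\geq1$. Also $h(\ell_{m-1})\leq h(1)\leq Ah(A)$. This proves (b).

For (c) we use Sion's theorem \cite{sion}. It allows the supremum and infimum to be exchanged for a continuous function that is quasi-concave in a variable on a compact interval and quasi-convex in a real variable. The function $\log\lambda=\lim m^{-1}\log Z_m$ is convex in $\log u$, and hence so is $\lambda\theta^bu^{-\mu}$. Both $A-\ell$ and $1/h(\ell)$ are concave, so $\ell\vartheta(\ell)^b$ is log-concave. As $\vartheta$ is monotone, $\lambda\theta^bu^{-\mu}$ is quasi-concave in $\theta$.
\end{IEEEproof}

\subsection{Upper bound on the information leakage rate}

We use the type covering lemma \cite[proof of Lemma 9.1]{ck}. Let $\pi$ be a joint type of length $q$ on a fixed finite alphabet, with mutual information $I(\pi)$. There is a list of at most $e^{qI(\pi)+O(\log q)}$ words such that every word whose type is the first marginal of $\pi$ has joint type $\pi$ with a word of the list. The implied constant depends only on the alphabet size.

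\begin{theorem}\label{th:avgup}
We have $\limsup_{q\to\infty}\bar L_q\leq\Phi$. Any accuracy is reached by deterministic policies that request at most $\alpha$ per user and step, and whose look-ahead does not grow with $q$ or $n$.
\end{theorem}

\begin{IEEEproof}
Fix $u>0$ and a block length $m\geq2$. The consumption in one block is a word of length $q$ over the alphabet $\{0,\dots,\alpha\}^m$, with one letter per user. Let $P$ be its type.

By Lemma~\ref{lem:mark}, $T(y|x)=v(y)\theta^d\,\mathbf{1}\{y\sqsubseteq x\}$ is a channel. Let $\delta_t$ be the mean of $d_t$ under $P$ and $T$. It is continuous in $(\theta_1,\dots,\theta_{m-1})$ and vanishes when $\theta_t=0$. Apply Brouwer's theorem to the map $\theta_t\mapsto\theta_t+b-\delta_t$, clipped to $[0,1]$ in each coordinate. At a fixed point, $\theta_t>0$ and $\delta_t\leq b$ for all $t<m$, and $\delta_t=b$ unless $\theta_t=1$. In either case $\delta_t\log\theta_t=b\log\theta_t$.

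Bound the mutual information by using the reference output law $v(y)u^{|y|}/Z_m$. Since $|y|=|x|$, Lemma~\ref{lem:Z}(b) gives
\begin{align*}
I(P,T)&\leq\log Z_m+\sum_{t<m}\delta_t\log\theta_t-\E_P|x|\log u\\
&\leq m\log G(u)+(1+b)\log A-\E_P|x|\log u .
\end{align*}

Round each off-diagonal entry of $P(x)T(y|x)$ down to a multiple of $1/q$, and move the remainder of each row to its diagonal entry $y=x$. The result is a joint type $\pi$ with first marginal $P$, supported on pairs $y\sqsubseteq x$. Its mean debts are at most $b$. By uniform continuity, $I(\pi)\leq I(P,T)+o(1)$ as $q\to\infty$, uniformly in $P$.

The policy requests a word from the covering list that has joint type $\pi$ with the consumption. All debts are nonnegative, and they vanish at the end of the block. At each time their sum is an integer not exceeding $bq$. So the policy is stable.

The request is determined by $P$ and an index in its list, and there are only polynomially many types. Its entropy is therefore at most $q\,\E I(\pi)+O(\log q)$. Sum over the blocks and use (\ref{eq:mean}). In a final incomplete block, request the consumption itself, at a cost bounded in $n$. This gives
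\[
\limsup_{q\to\infty}\bar L_q\leq\log\frac{G(u)}{u^\mu}+\frac{(1+b)\log A}m .
\]
Let $m\to\infty$ and take the infimum over $u$.
\end{IEEEproof}

\subsection{Tightness of the upper bound}

\begin{theorem}\label{th:avglow}
For every $q\geq1$ we have $\bar L_q\geq\Phi$, even if the users are independent and the policy is designed for their law. Consequently
\begin{equation}
\lim_{q\to\infty}\bar L_q=\Phi .
\end{equation}
If the constraint (\ref{eq:mean}) is removed, the limit is $\log G(1)$.
\end{theorem}

\begin{IEEEproof}
Take $m=n$ and all $\theta_t=\theta\in(0,1)$. Let the words $X^{(1)},\dots,X^{(q)}$ of the users be i.i.d. with law $w(x)u^{|x|}/Z_n$. Since $w>0$, the mean of $|x|/n$ varies continuously from $0$ to $\alpha$ as $u$ ranges over $(0,\infty)$. Choose $u$ so that (\ref{eq:mean}) holds. Let $S=(|X^{(i)}|)_{i\leq q}$, so that $H(S)\leq q\log(\alpha n+1)$.

Fix a possible value of $(Y^n,S)$ and a user $i$, whose request word $y$ may have entries above $\alpha$. Consider the words $x$ with total $S_i$ and nonnegative debts relative to $y$. Their cumulative sums are closed under pointwise minimum, so there is a least such word $\hat y$. Each of these words satisfies $\hat y\sqsubseteq x$, and its debts relative to $y$ are at least its debts relative to $\hat y$. By (\ref{eq:two}), the sum of $w(x)\theta^d$ over these words is at most $1$, with $d$ taken relative to $y$.

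The product of these weights over the users thus has total mass at most $1$. Gibbs' inequality and $|d_t|\leq bq$ give
\[
H(X^n|Y^n,S)\leq-\sum_i\E\log w(X^{(i)})-nqb\log\theta .
\]
On the other hand,
\[
H(X^n)=q\log Z_n-\sum_i\E\log w(X^{(i)})-nq\mu\log u .
\]
Now $I(X^n;Y^n)\geq H(X^n)-H(X^n|Y^n,S)-H(S)$. Lemma~\ref{lem:Z}(a) yields
\[
\frac{I(X^n;Y^n)}{nq}\geq\log\big(\lambda(\theta,u)\theta^bu^{-\mu}\big)-\frac{\log(\alpha n+1)}n .
\]
Bound the first term below by its infimum over $u$, and let $n\to\infty$. The resulting bound also holds at $\theta=0$ and $\theta=1$, where it equals $-\infty$ and $0$. Lemma~\ref{lem:Z}(c) gives $\bar L_q\geq\Phi$, and Theorem~\ref{th:avgup} gives the limit.

Without (\ref{eq:mean}), take $u=1$ in both proofs. All terms involving the mean then vanish.
\end{IEEEproof}

\begin{corollary}\label{cor:binary}
Let $\alpha=1$ and $\varphi(a)=a\log a$. Then
\begin{equation}
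\lim_{q\to\infty}\bar L_q=\varphi(b+1)+\varphi(b)-\varphi(b+\mu)-\varphi(b+1-\mu).
\end{equation}
\end{corollary}

\begin{IEEEproof}
Here $\vartheta(\ell)=\ell(1+u-\ell)/u$. For $u$ near $u^*=(b+\mu)/(b+1-\mu)$, the maximizer of $\ell\vartheta(\ell)^b$ is $(1+b)(1+u)/(1+2b)$, which lies in $(\lambda_0,A)$. There $\log(G(u)u^{-\mu})$ equals
\begin{multline*}
\varphi(b+1)+\varphi(b)-\varphi(2b+1)\\+(2b+1)\log(1+u)-(b+\mu)\log u .
\end{multline*}
This is stationary at $u^*$. Since $\log G$ is convex in $\log u$, the point $u^*$ is a global minimizer. Substituting it gives the formula.
\end{IEEEproof}

The limit in Corollary~\ref{cor:binary} equals $\int_0^\mu\int_0^{1-\mu}(b+s+t)^{-1}\,ds\,dt$, so it is at most $\mu(1-\mu)/b$. With a private battery of integer capacity $b$, the worst-case leakage is $H_2(\mu)/(b+1)$, where $H_2$ is the binary entropy \cite{ae}. For $b=1$ and $\mu=1/2$, pooling the same storage among many users lowers the leakage per user from $0.5$ to about $0.245$ bits per step. As $\mu\to0$, the ratio of the private to the pooled leakage grows without bound.

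\section{Conclusion}

We have determined the worst-case leakage rate of the $q$-colour trapdoor channel, and its average-error capacity against a causal jammer, to first order as $q\to\infty$ and uniformly in the box size. In this limit, neither forecasts nor randomization improve on a deterministic real-time policy. The zero-error capacity has the same order for all parameters, but it is smaller by a fixed factor when $q$ and $\beta/q$ are large. For users with peak and average constraints, we have found the exact many-user leakage of a shared battery with look-ahead.

The policies come from covering arguments, and we make no claim about their computational cost. The exact rates for fixed $q\geq3$ and the leading constant of the zero-error capacity are not determined here.

\end{document}
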